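# Randomly Sparse Multipath Channels of Bounded and Unbounded Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the information capacity of discrete-time, noncoherent multipath fading channels with independent, regular path gains and a random set of delays. Besides the direct path, a path of delay $\ell\ge1$ is present, independently of the others, with probability $p\ell^{\gamma-1}$, where $0<p,\gamma\le1$. If present, it has variance $\exp(-\lambda\ell^b)$, where $\lambda,b>0$. We show that, almost surely, capacity is bounded in the signal-to-noise ratio if, and only if, $b=1$ or $b<\min\{1,2\gamma\}$. For $\gamma<1/2$, the same delays thus give bounded capacity under exponential decay and unbounded capacity under a suitable *slower* decay. We also determine the capacity pre-loglog for all values of the parameters.

## I. Introduction

Over a noncoherent flat-fading channel with regular fading, capacity grows double-logarithmically in the signal-to-noise ratio (SNR) [3]. Echoes can stop this growth altogether. Koch and Lapidoth proved that capacity is bounded if the path variances satisfy $\liminf\alpha_{\ell+1}/\alpha_\ell>0$ [1]. They later proved that it is unbounded if $\ell^{-1}\log(1/\alpha_\ell)\to\infty$, and that the pre-loglog is one if there are finitely many paths [2]. Similar conditions appear for channels that heat up [4] and for networks with infinitely many interferers [5]. These results suggest a simple rule: capacity is bounded when the echoes die out exponentially or more slowly.

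The condition in [1], however, requires a path at *every* large delay. For channels that heat up, two examples in [4], supported on the even and on the odd delays, show that gaps can matter when they have an arithmetic pattern. We ask whether the rule survives when the gaps have no pattern, because the echoes arrive at random.

We find that it survives if the number of paths up to delay $N$ grows at least like $\sqrt N$, and that it fails if this number grows like a smaller power of $N$. In the latter case exponential decay is an isolated point of bounded capacity: slightly faster and slightly slower decay both make capacity unbounded.

### A. Channel Model

We use the channel of [1]. The inputs $x_1,\dots,x_k\in\mathbb C$ produce the time-$k$ output

$$Y_k=\sum_{j=1}^k H_k^{(k-j)}x_j+Z_k. \tag{1}$$

The noise $\{Z_k\}$ is IID circularly-symmetric complex Gaussian of variance $\sigma^2$. The gain $\{H_k^{(\ell)}\}_k$ of the path of delay $\ell$ is a zero-mean stationary process of variance $\alpha_\ell$ and differential entropy rate $h_\ell$. The gains of the different paths and the noise are mutually independent and independent of the input. The terminals know their laws but not their realizations.

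Fix $0<p,\gamma\le1$. The set of delays $\mathcal L$ contains $0$, and it contains each integer $\ell\ge1$ independently with probability $p_\ell=p\ell^{\gamma-1}$. It thus has on the order of $N^\gamma$ elements up to $N$. It is drawn once and is known to both terminals. For $\lambda,b>0$, we set

$$\alpha_\ell=\begin{cases}e^{-c(\ell)},&\ell\in\mathcal L,\\ 0,&\ell\notin\mathcal L,\end{cases}\qquad c(x)\triangleq\lambda x^b. \tag{2}$$

We assume that the fading is regular in the sense that

$$h_*\triangleq\inf_{\ell\in\mathcal L}(h_\ell-\log\alpha_\ell)>-\infty. \tag{3}$$

This normalized form of the entropy condition is the one that enters the bounds of [1], [2]. It holds, for example, for IID Gaussian gains, but we do not require Gaussianity. Logarithms are natural.

### B. Channel Capacity

As in [1], capacity means information capacity:

$$C(\mathrm{SNR})\triangleq\liminf_{n\to\infty}\frac1n\sup I(X_1^n;Y_1^n),\qquad \mathrm{SNR}\triangleq\frac{\mathsf P}{\sigma^2}. \tag{4}$$

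The supremum is over the input laws with $\sum_{k=1}^n\mathsf E|X_k|^2\le n\mathsf P$. Higher rates are not achievable, by Fano's inequality. We do not prove a coding theorem.

### C. Main Results

Both theorems hold for almost every $\mathcal L$, simultaneously for all $\lambda,b>0$ and all fading laws as above.

**Theorem 1.** *For the channel (1)–(3),*

$$\sup_{\mathrm{SNR}>0}C(\mathrm{SNR})<\infty\quad\Longleftrightarrow\quad b=1\ \text{ or }\ b<\min\{1,2\gamma\}.$$

**Theorem 2.** *For the channel (1)–(3),*

$$\lim_{\mathrm{SNR}\to\infty}\frac{C(\mathrm{SNR})}{\log\log\mathrm{SNR}}=
\begin{cases}
\left(\dfrac12-\dfrac\gamma b\right)^{+},&b<1,\\[2mm]
0,&b=1,\\[1mm]
1-\dfrac{\min\{1,2\gamma\}}{b},&b>1.
\end{cases} \tag{5}$$

*If $b=2\gamma<1$, then the lower and upper limits of $C(\mathrm{SNR})/\log\log\log\mathrm{SNR}$ lie in $[2/3,3]$.*

For example, let $\gamma=1/4$. Capacity is bounded for $b<1/2$, unbounded for $1/2\le b<1$, bounded for $b=1$, and unbounded for $b>1$. The pre-loglog tends to $1/4$ as $b\uparrow1$ and to $1/2$ as $b\downarrow1$, yet it is zero at $b=1$.

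Some parts of these statements are known. Boundedness for $p=\gamma=1$ and $b\le1$ is in [1]. Unboundedness for $b>1$ is in [2], whose Proposition 5 also yields the lower bound $1-1/b$ on the pre-loglog. When $b\le1$ and $(p,\gamma)\ne(1,1)$, neither of the two conditions quoted above holds.

The reason for the phenomenon is that the receiver can listen to late echoes instead of the direct path. Near delay $N$, neighboring paths are about $N^{1-\gamma}$ apart. Over this distance, $c$ departs from its tangent by about

$$|c''(N)|\,N^{2-2\gamma}=\lambda b\,|b-1|\,N^{b-2\gamma}.$$

The transmitter can turn this departure into a margin by which the intended echo exceeds all the others. The margin is useful if it grows with $N$. It vanishes identically at $b=1$.

Section II reduces capacity to a combinatorial quantity. Sections III and IV bound this quantity from above and from below, and Section V discusses other sets of delays.

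## II. Capacity and Schedules

We normalize $\sigma^2=1$ and write $A=\log\mathrm{SNR}$. Since $C$ is nondecreasing, we may assume $A\ge3$. The symbol $\mathsf K$ denotes positive constants that may change from line to line. They may depend on the channel and on fixed auxiliary parameters such as $\varepsilon$ and $\eta$, but not on $A,r,n,N$. We write $f\asymp g$ if $g/\mathsf K\le f\le\mathsf Kg$.

A *schedule of margin $r>0$* is a family of triples $(j_i,k_i,u_i)$ with distinct input times $j_i$ and distinct output times $k_i$, all in $\{1,\dots,n\}$, such that

$$k_i-j_i\in\mathcal L,\qquad u_i\le A,\qquad t_i\triangleq u_i-c(k_i-j_i)\ge r, \tag{6}$$

and

$$t_{i'}-u_i+c(k_{i'}-j_i)\ge r\qquad\text{whenever } i\ne i' \text{ and } k_{i'}-j_i\in\mathcal L. \tag{7}$$

In words, a pulse of power $e^{u_i}$ sent at time $j_i$ arrives at time $k_i$ stronger, by a factor $e^r$, than the noise and than each other pulse. Schedules are a quantitative version of Lapidoth's power chains [6].

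Let $\nu_n(A,r)$ be the largest size of a schedule. Two schedules can be concatenated by leaving $N_A=\lceil(A/\lambda)^{1/b}\rceil$ idle times between them. Hence the limit

$$\delta(A,r)\triangleq\lim_{n\to\infty}\frac{\nu_n(A,r)}n\in[0,1]$$

exists, and $\delta(A,r)\ge\nu_n(A,r)/(n+N_A)$ for every $n$. It is nonincreasing in $r$ and vanishes for $r>A$.

**Proposition 1.** *Let $\mathcal L$ be any set of delays containing $0$. There is a constant $\mathsf K$ such that*

$$C(\mathrm{SNR})\ge\delta(A,r)\log r-\mathsf K,\qquad r\ge\mathsf K\log A. \tag{8}$$

*For every $\eta>0$ there is a constant $\mathsf K$ such that*

$$C(\mathrm{SNR})\le(1+\eta)\int_1^\infty\delta(A,r)\frac{dr}r+\mathsf K. \tag{9}$$

Let $V_k=1+\sum_{j\le k}\alpha_{k-j}|x_j|^2$. The one result that we take from [1, Sec. II] (see also [2, Eq. (46)]) is that, for every input sequence,

$$h\big(Y_k\,\big|\,Y_1^{k-1},X_1^n=x_1^n\big)\ge\log V_k+h_*. \tag{10}$$

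### A. Proof of (8)

Given a schedule, send $X_{j_i}=e^{(u_i-S_i)/2}$, where the $S_i$ are IID and uniform on $[0,r/2]$. Send zero at all other times. By (6) and (7), the noise and the other pulses contribute to $V_{k_i}$ at most

$$e^{t_i-r}\Big(1+\sum_{\ell\ge0}\min\{1,e^{A-c(\ell)}\}\Big)\le\mathsf KA^{1/b}e^{t_i-r}.$$

For $r\ge\mathsf K\log A$ this is at most $e^{t_i-r/2}$, so $0\le\log V_{k_i}-(t_i-S_i)\le\log2$.

Given the input, $\tilde Y=Y_k/\sqrt{V_k}$ has unit second moment and, by (10), entropy at least $h_*$. Comparison with the density $\pi^{-3/2}|y|^{-1}e^{-|y|^2}$ gives

$$h_*\le\log\pi^{3/2}+\mathsf E\log|\tilde Y|+1.$$

It follows that $\mathsf E\big|\log|\tilde Y|\big|\le\mathsf K$. Thus $t_i-\log|Y_{k_i}|^2$ estimates $S_i$ with mean absolute error at most $\mathsf K$, and so $I(S_i;Y_{k_i})\ge\log r-\mathsf K$. Since the $S_i$ are independent, $I(X_1^n;Y_1^n)\ge\sum_iI(S_i;Y_{k_i})$. This proves (8).

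### B. Proof of (9)

For $u\in[-\infty,\infty)^n$ and $J\subseteq\{1,\dots,n\}$, define

$$v_k^J(u)\triangleq\max\Big\{0,\ \max_{j\in J:\,k-j\in\mathcal L}\big(u_j-c(k-j)\big)\Big\},\qquad 1\le k\le n.$$

We write $v(u)$ when $J=\{1,\dots,n\}$. We first cover the set of vectors $v(u)$ and then relate the size of the cover to mutual information. The covering bound is in the spirit of the bounds of metric entropy by combinatorial dimension in [7].

**Lemma 1.** *Let $u\in[-\infty,A]^n$, $r>0$, and let $T\ge1$ be an integer. There is a set $J$ with*

$$|J|\le\nu_n(A,r)+2n/\sqrt T\qquad\text{and}\qquad v^J\ge v-Tr,$$

*such that every $j\in J$ has a $k\le n$ with $k-j\in\mathcal L$ and $u_j-c(k-j)\ge v_k-Tr$.*

*Proof.* For $\tau=0,\dots,T$, let $J_\tau$ be a smallest set with $v^{J_\tau}\ge v-\tau r$. Some $\tau<T$ satisfies $|J_\tau|-|J_{\tau+1}|\le n/T$. Take $J=J_\tau$. The last assertion follows from minimality.

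Call $j\in J$ *essential* if $v_k^J\ge v_k^{J\setminus\{j\}}+r$ for some $k$. The essential elements, each with one such $k$, form a schedule of margin $r$. It remains to bound the number $m$ of inessential elements.

Delete each inessential element independently with probability $q=T^{-1/2}$. For $v_k^J$ to drop by more than $r$, its maximizer must be deleted. That maximizer is then inessential, so the runner-up must be deleted too. This has probability at most $q^2$. Whenever it happens, put the maximizer back.

The resulting set $J'$ satisfies $v^{J'}\ge v-(\tau+1)r$, and its expected size is at most $|J|-qm+q^2n$. Hence $qm-q^2n\le n/T$, that is, $m\le2n/\sqrt T$. ∎

*The cover.* Put $r_s=\exp((1+\eta)^s)$, $\omega_s=\log(r_{s+1}/r_s)=\eta(1+\eta)^s$, and $T_s=\lfloor e^{\omega_s}\rfloor$. Fix $s_0\ge1$ with $\eta\omega_{s_0}\ge\log5$.

Given $u\in[-\infty,A]^n$, apply Lemma 1 with $r_s$ and $T_s$, and round the $u_j$, $j\in J$, down to multiples of $r_{s+1}$. Evaluating $v^J$ at the rounded values gives a vector $w^{(s)}$ with

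$$v-2r_{s+1}\le w^{(s)}\le v.$$

At the first $s\ge s_0$ with $2r_{s+1}\ge A$, we take $w^{(s)}=0$ instead. From there we work down to $s_0$.

Given $w^{(s+1)}$, let $\hat u_j$ be the minimum of $w_k^{(s+1)}+c(k-j)$ over the $k\le n$ with $k-j\in\mathcal L$. For $j\in J$, the definition of $v$ and Lemma 1 give

$$u_j-2r_{s+2}\le\hat u_j\le u_j+r_{s+1}.$$

So the rounded $u_j$ takes at most $Q=5e^{\omega_{s+1}}$ values. Let $d_s=\nu_n(A,r_s)/n+2/\sqrt{T_s}$ and $y=e^{-\eta\omega_{s+1}}$. The number of possibilities for $w^{(s)}$, given $w^{(s+1)}$, is at most

$$\sum_{m\le d_sn}\binom nmQ^m\le(Q/y)^{d_sn}(1+y)^n\le\exp\big(n[(1+2\eta)d_s\omega_{s+1}+y]\big).$$

The series $\sum_s\omega_{s+1}/\sqrt{T_s}$ and $\sum_se^{-\eta\omega_{s+1}}$ converge. Moreover, by monotonicity,

$$\delta(A,r_s)\,\omega_{s+1}\le(1+\eta)^2\int_{r_{s-1}}^{r_s}\delta(A,r)\frac{dr}r.$$

The set $\mathcal W$ of possible vectors $w^{(s_0)}$ therefore satisfies

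$$\limsup_{n\to\infty}\frac1n\log|\mathcal W|\le(1+2\eta)(1+\eta)^2\int_1^\infty\delta(A,r)\frac{dr}r+\mathsf K. \tag{11}$$

Every $v(u)$ with $u\in[-\infty,A]^n$ is within $\mathsf K$ of an element of $\mathcal W$ in every coordinate.

*Mutual information.* Let $M_k=\lfloor\log V_k\rfloor$, which is a function of the input. The Gaussian bound on entropy gives $h(Y_k|M_k)\le\mathsf E\log V_k+\log(\pi e^2)$. Together with (10),

$$I(X_1^n;Y_1^n)\le H(M_1^n)+h(Y_1^n|M_1^n)-h(Y_1^n|X_1^n)\le H(M_1^n)+\mathsf Kn. \tag{12}$$

Let $U_j=\log|X_j|^2+G_j$, where the $G_j$ are IID standard Gumbel variables independent of the input. We use the classical max-stability of this law. Given the input, $v_k(U)$ is distributed as $(\log(V_k-1)+G_1)^+$. Hence $\mathsf E|v_k(U)-M_k|\le\mathsf K$.

Let $E_j=\lceil(U_j-A)^+\rceil$. Since $\Pr[G_j>g]\le e^{-g}$, we have $\Pr[U_j>A+s]\le e^{-s}\mathsf E|X_j|^2/\mathrm{SNR}$. The power constraint then gives $\sum_j\mathsf EE_j\le2n$.

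Let $W\in\mathcal W$ approximate $v(\min\{U,A\})$. The vector $W$ and the integers $E_j$ determine every $v_k(U)$ to within $\mathsf K$. They thus determine every $M_k$ up to an integer error of mean magnitude at most $\mathsf K$. An integer-valued random variable has entropy at most one plus its mean magnitude, so

$$H(M_1^n)\le\log|\mathcal W|+\mathsf Kn.$$

With (11) and (12), and since $\eta$ is arbitrary, this proves (9). ∎

## III. Proof of the Upper Bounds

We need only one property of $\mathcal L$, an estimate of expander-mixing type.

**Lemma 2.** *Almost surely there is a $\mathsf K_0\ge2$ with the following property. For integers $W\ge1$ and $N\ge2$, put*

$$\Delta(W,N)\triangleq\sqrt{\mathsf K_0WN^{1-\gamma}\log N}.$$

*Suppose that $J$ and $J'$ each contain more than $\Delta(W,N)$ integers, and that $J'-J$ lies in an interval of at most $W$ integers within $[1,N]$. Then $J'-J$ meets $\mathcal L$.*

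*Proof.* We may assume that the interval $I$ has exactly $W$ elements. Let $q=1/p_N$. Since $|J|\le W$, the statement is vacuous for $W<q\log N$ once $\mathsf K_0\ge1/p$. Assume then that $W\ge q\log N$.

The variables $\zeta_\ell=1-\mathbf 1\{\ell\in\mathcal L\}/p_\ell$, $\ell\in I$, are independent and centered, with magnitude and variance at most $q$. By Bernstein's inequality, for each fixed $\theta$,

$$\Big|\sum_{\ell\in I}\zeta_\ell e^{2\pi\mathrm i\ell\theta}\Big|\le\mathsf K\sqrt{Wq\log N} \tag{13}$$

except with probability $4N^{-8}$. Take a union bound over the at most $N^2$ intervals and over $N^3$ equally spaced values of $\theta$. Moving $\theta$ to the nearest such value changes the sum by at most $2\pi/p$. By the Borel–Cantelli lemma, (13) almost surely holds for all large $N$, all such $I$, and all $\theta$.

If $J'-J$ misses $\mathcal L$, then Parseval's identity and the Cauchy–Schwarz inequality give

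$$|J||J'|=\sum_{j\in J,\,k\in J'}\zeta_{k-j}\le\mathsf K\sqrt{Wq\log N}\sqrt{|J||J'|}.$$

Enlarging $\mathsf K_0$ covers the finitely many remaining $N$. ∎

Put $B=(1+\lambda)A^{(1-1/b)^+}$, so that

$$\min\{c(x),A\}\le Bx,\qquad x\ge1. \tag{14}$$

Fix a schedule of margin $r\ge64B$. Let $N_0\ge8$ be the largest power of two not exceeding $\sqrt{r/B}$. Call a triple *short* if $k_i-j_i<N_0$, and *long* otherwise. The short triples form a schedule, and so do the long ones.

### A. Short Triples

The next lemma shows that, after a few triples are discarded, every large delay acts almost as if it belonged to $\mathcal L$.

**Lemma 3.** *Let $1/\varepsilon\ge4$ be an integer, and suppose $N_0\ge1/\varepsilon$. From any schedule one can discard at most $\mathsf KnN_0^{-\gamma/3}$ triples so that any two survivors $i,i'$, not necessarily distinct, with $d=k_{i'}-j_i\ge2N_0$ satisfy*

$$t_{i'}\ge u_i-c\big((1+2\varepsilon)d\big). \tag{15}$$

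*If all triples are short, then $r$ may be added to the right-hand side.*

*Proof.* For each power of two $R$ with $\varepsilon N_0<R\le n$, partition time into intervals of length $R$, and put $\Delta_R=\Delta(4R/\varepsilon,4R/\varepsilon)$. For each interval, discard:

- the $\lfloor\Delta_R\rfloor$ triples of largest $u$ among those whose input time lies in it;
- the $\lfloor\Delta_R\rfloor$ triples of smallest $t$ among those whose output time lies in it.

If there are fewer, discard them all. In total we discard at most $\sum_R4n\Delta_R/R\le\mathsf KnN_0^{-\gamma/3}$ triples.

Given survivors $i,i'$, choose $R$ with $\varepsilon d/2<R\le\varepsilon d$. The interval of $j_i$ contains more than $\Delta_R$ inputs with $u\ge u_i$. The interval of $k_{i'}$ contains more than $\Delta_R$ outputs with $t\le t_{i'}$. The differences between these outputs and inputs lie in $[(1-2\varepsilon)d,(1+2\varepsilon)d]\subseteq[N_0,4R/\varepsilon]$.

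By Lemma 2, one such difference $k_{a'}-j_a$ belongs to $\mathcal L$. Now (6) or (7) gives $t_{a'}\ge u_a-c(k_{a'}-j_a)$, which implies (15). If all triples are short, then $a\ne a'$, and (7) supplies the additional $r$. ∎

Apply Lemma 3 to the short triples with $\varepsilon=1/4$. Order the survivors by input time and select every $2N_0$-th one, starting with the first. Let $m$ be the number selected.

For consecutive selected triples $i,i'$, we have $2N_0\le k_{i'}-j_i\le\frac32(j_{i'}-j_i)$. We also have $u_i\ge t_i$ and $t_{i'}\ge r\ge t_i-A+r$. Lemma 3 and (14) therefore give

$$t_{i'}\ge t_i+r-3B(j_{i'}-j_i).$$

Summing yields $(m-1)r\le A+3Bn$. There are at most $2N_0m$ survivors. Hence, with $o(1)$ referring to $n\to\infty$,

$$\frac{\#\{\text{short triples}\}}n\le\mathsf KN_0^{-\gamma/3}+\frac{6BN_0}r+o(1)\le\mathsf K\Big(\frac Br\Big)^{\gamma/6}+o(1). \tag{16}$$

### B. Long Triples

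**Lemma 4.** *Let $N\ge8$ be a power of two. The number of triples with $N\le k_i-j_i<2N$ is at most*

$$\mathsf K(n+N)\sqrt{\log N}\,\Big(N^{-\gamma/2}+\mathbf 1\{b\ne1\}\,r^{-1/4}N^{(b-2\gamma)/4}\Big).$$

*Proof.* View these triples as points $(j_i,k_i)$. They are covered by at most $\mathsf K(1+n/N)$ grid squares of side $N/4$, on whose closures $k-j\in[N/2,3N]$.

Consider subrectangles $(j_-,j_+]\times(k_-,k_+]$ of these squares, with integer corners. The *size* of a rectangle is the sum of its two side lengths. For a power of two $P\le N/2$, let $F(P)$ be the largest number of points in a rectangle of size at most $P$. Put $\Delta_P=\Delta(P,3N)$, and let $\kappa$ be the maximum of $|c''|$ on $[N/2,3N]$.

Fix such a rectangle and an integer point $(j^*,k^*)$ in its closure. Define $\varphi_i=u_i-c(k^*-j_i)$ and

$$g(j,k)=c(k-j)-c(k-j^*)-c(k^*-j)+c(k^*-j^*).$$

By the mean value theorem, $g(j,k)=-c''(z)(j-j^*)(k-k^*)$ for some $z\in[N/2,3N]$. Write $i\to i'$ if $i\ne i'$ and $k_{i'}-j_i\in\mathcal L$. Then (7) reads

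$$i\to i'\quad\Longrightarrow\quad\varphi_{i'}-\varphi_i\ge r+g(j_{i'},k_{i'})-g(j_i,k_{i'}). \tag{17}$$

*Small rectangles.* If $\kappa P^2\le r$, then $|g|\le r/4$, so $\varphi$ increases strictly along every arrow. Sort the points by $\varphi$. No arrow leads from the upper half to the lower half, so Lemma 2 gives $F(P)\le2\Delta_P+1\le3\Delta_P$. Also, $F(1)=0$. For $b=1$ we have $\kappa=0$, so all rectangles are small.

*Large rectangles.* Suppose first that $b<1$. Let $S$ consist of the points with $j\le j^*$, $k\le k^*$, and $S'$ of those with $j>j^*$, $k>k^*$. For an arrow between $S$ and $S'$, in either direction, the first $g$ in (17) is nonnegative and the second is nonpositive. So $\varphi$ increases strictly along it.

Compare the medians of $\varphi$ on $S$ and on $S'$. No arrow leads from the upper half of the set with the larger median to the lower half of the other set. By Lemma 2,

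$$\min\{|S|,|S'|\}\le2\Delta_P. \tag{18}$$

Now restrict $(j^*,k^*)$ to the points for which the quadrant $(j_-,j^*]\times(k^*,k_+]$ has half the size of the rectangle, rounded down. Both quadrants other than those of $S$ and $S'$ then have size at most $P/2$. These points form a lattice segment of slope one, with $S$ empty at its start and $S'$ empty at its end.

Input times are distinct, as are output times, so each step along the segment changes $|S|$ and $|S'|$ by at most two. At the last point where $|S|\le2\Delta_P$, it follows from (18) that $|S'|\le2\Delta_P+2$. Thus

$$F(P)\le2F(P/2)+6\Delta_P. \tag{19}$$

For $b>1$, the sign of $g$ is reversed. The same argument, with the two pairs of opposite quadrants interchanged and a segment of slope $-1$, again gives (19).

Let $P_0$ be the largest power of two with $P_0\le N/2$ and $\kappa P_0^2\le r$, or $P_0=1$ if there is none. Since $\Delta_P/P$ decreases geometrically along the powers of two, (19) gives

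$$\frac{F(N/2)}{N}\le\mathsf K\frac{\Delta_{P_0}}{P_0}\le\mathsf K\sqrt{\frac{N^{1-\gamma}\log N}{P_0}}.$$

The lemma follows because $P_0\ge\frac12\min\{N/2,\sqrt{r/\kappa}\}$ and $\kappa\le\mathsf K\,\mathbf 1\{b\ne1\}N^{b-2}$. ∎

By (6), only the finitely many $N$ with $c(N)\le A$ occur. Put $\xi=(1-2\gamma/b)^+$. The sum of $N^{(b-2\gamma)/4}\sqrt{\log N}$ over these powers of two is at most $\mathsf KA^{\xi/4}(\log A)^{3/2}$, and it is at most $\mathsf K$ if $b<2\gamma$. Define

$$r_*\triangleq\begin{cases}64B,&b=1\text{ or }b<2\gamma,\\ \max\{64B,\ A^\xi(\log A)^6\},&\text{otherwise.}\end{cases}$$

Summing Lemma 4 over $N\ge N_0$ and adding (16), we obtain

$$\delta(A,r)\le\mathsf K\,(r_*/r)^{\gamma/6},\qquad r\ge r_*. \tag{20}$$

### C. The Factor One Half

For $b<1$ we also need a bound below $r_*$. It comes from a matrix of half rank built from anticommuting matrices. This device is borrowed from work on the hypercube [8]–[10].

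**Lemma 5.** *If $b<1$, then $\delta(A,r)\le\frac12+\mathsf Kr^{-\gamma/6}$ for all $r\ge1$.*

*Proof.* Fix an integer $1/\varepsilon\ge4$ with $(1+2\varepsilon)^b<2^{1-b}$. Here $B$ is a constant, so by enlarging $\mathsf K$ we may assume that $r\ge64B$ and $N_0\ge1/\varepsilon$. Apply Lemma 3 to the long triples. In view of (16), it suffices to show that at most $n/2$ of them survive.

Let $\mathcal L_0=\mathcal L\cap[N_0,n)$. Choose pairwise anticommuting $m\times m$ matrices $\Gamma_\ell$, $\ell\in\mathcal L_0$, with $\Gamma_\ell^2=I$. Tensor products of Pauli matrices will do. Let $T$ be the $n\times n$ matrix with ones at the positions $(j+1,j)$ and zeros elsewhere. For $z>0$, put

$$D=\sum_{\ell\in\mathcal L_0}z^{c(\ell)}\,T^\ell\otimes\Gamma_\ell,\qquad\text{so that}\qquad D^2=\sum_{\ell\in\mathcal L_0}z^{2c(\ell)}\,T^{2\ell}\otimes I.$$

The matrix

$$\begin{pmatrix}D&-D^2\\ I&-D\end{pmatrix}=\begin{pmatrix}D\\ I\end{pmatrix}\begin{pmatrix}I&-D\end{pmatrix}$$

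has rank at most $nm$. Regroup it as an $n\times n$ array of $2m\times2m$ blocks. With $d=k-j$, block $(k,j)$ is the sum of:

1. $z^{c(d)}\operatorname{diag}(\Gamma_d,-\Gamma_d)$, if $d\in\mathcal L_0$;
2. $z^{2c(d/2)}$ times a fixed matrix, if $d/2\in\mathcal L_0$;
3. a fixed matrix, if $d=0$.

Keep only the blocks $(k_{i'},j_i)$ with $i,i'$ survivors, and multiply each by $z^{t_{i'}-u_i}$. This amounts to selecting and scaling rows and columns.

A term of the first kind now carries the exponent $0$ if $i=i'$, and an exponent of at least $r$ otherwise. A term of the third kind has $i\ne i'$, and so carries an exponent of at least $r$ because $0\in\mathcal L$. By (15), a term of the second kind carries an exponent of at least

$$2c(d/2)-c\big((1+2\varepsilon)d\big)>0.$$

As $z\downarrow0$, the scaled submatrix therefore tends to an invertible block-diagonal matrix. So $2m$ times the number of survivors is at most $nm$. ∎

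Inserting (20) and Lemma 5 into (9) gives, for every $\eta>0$,

$$C(\mathrm{SNR})\le\mathsf K+(1+\eta)\times\begin{cases}\frac12\log r_*,&b<1,\\ \log r_*,&b\ge1.\end{cases} \tag{21}$$

If $b=1$ or $b<\min\{1,2\gamma\}$, then $r_*$ does not depend on $A$, and capacity is bounded. In general,

$$\frac{\log r_*}{\log A}\longrightarrow\begin{cases}\xi,&b<1,\\ \max\{1-1/b,\ \xi\},&b>1.\end{cases}$$

This proves the upper bound in (5). For $b=2\gamma<1$ we have $\log r_*\sim6\log\log A$, which gives the constant $3$ in Theorem 2.

## IV. Proof of the Lower Bounds

We construct three periodic schedules. Throughout, $1/\varepsilon\ge10$ is a fixed integer and $A\to\infty$.

### A. The Direct Path

Let $b>1$. This is the scheme of [2]. Put $M=N_A/\varepsilon$ and $r=A/M$. The triples $(j,j,rj)$, $1\le j\le M$, form a schedule of margin $r$, so $\delta(A,r)\ge1/(1+\varepsilon)$. Since $r\asymp A^{1-1/b}$, it follows from (8), on letting $\varepsilon\to0$, that the pre-loglog is at least $1-1/b$.

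### B. One Isolated Echo

Let $b>1$ and $\gamma<1/2$. For a power of two $N$, put $g=\lfloor N^{1-\gamma}\rfloor$. The interval $[N,2N]$ contains at least $N^\gamma/\mathsf K$ disjoint intervals of $3g$ integers. Each of them, independently and with probability at least $1/\mathsf K$, contains exactly one delay and has it in its middle third. Thus, almost surely, for all large $N$ there is an $\ell\in\mathcal L\cap[N,2N]$ with no other delay within distance $g$.

Take the largest $N$ with $(1+b/\varepsilon)c(2N)\le A/2$, and let $M=\ell/\varepsilon$. Use the triples

$$\big(j,\ j+\ell,\ A-c'(\ell)j\big),\qquad1\le j\le M,$$

repeated with period $M+\ell$. Their levels $t$ are at least $A/2$.

Within one period, the left-hand side of (7) equals $c(\ell+d)-c(\ell)-c'(\ell)d$, where $d$ is the difference of the two input times. If $d\ne0$ and $\ell+d\in\mathcal L$, then $|d|>g$. By convexity, the expression is then at least $N^{b-2}g^2/\mathsf K$.

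For an input from an earlier period, convexity gives the lower bound $c'(\ell)(M+\ell)$. Inputs from later periods come after the output.

We thus obtain density $1/(1+\varepsilon)$ at a margin $r\asymp N^{b-2\gamma}\asymp A^{1-2\gamma/b}$. By (8), the pre-loglog is at least $1-2\gamma/b$. Together with Section IV-A, this proves (5) for $b>1$.

### C. Nested Echoes

Let $2\gamma\le b<1$. We pair the input at time $-x$ with an output near time $+x$, so that earlier pulses are read later. Such nested pairings are familiar from optimal transport with concave costs [11]. The difficulty here is that the delays are irregularly spaced. We overcome it by selecting a nearly regular subset and neutralizing the remaining delays.

For a power of two $N$ and a fixed integer $G\ge1$, put

$$w=\lceil N^{1-\gamma}(\log N)^{2/3}\rceil,\qquad I_q=[2qGw,\ 2(q+1)Gw).$$

Let $\|\cdot\|$ denote the distance to the nearest integer. Call $I_q$ *free* if:

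- every subinterval of length $\varepsilon w/2$ contains a delay; and
- for every $\beta:\mathcal L\cap I_q\to\mathbb R$ there is a $\theta$ such that $\|\theta\ell-\beta(\ell)\|\le\varepsilon^3$ for all $\ell\in\mathcal L\cap I_q$.

**Lemma 6.** *Let $\gamma<1$. Almost surely, for all $\varepsilon$ and $G$, the fraction of the intervals $I_q\subseteq[\varepsilon N,2N]$ that are not free tends to zero as $N\to\infty$ through the powers of two.*

*Proof.* The expected number of delays in $I_q$ is $\mu\asymp(\log N)^{2/3}$. Except with probability $\mathsf Ke^{-\mu/\mathsf K}$, the first requirement holds and $I_q$ contains at most $3\mu$ delays.

Put $M=\lceil\mu\varepsilon^{-6}\rceil$. Consider relations $\sum_\ell n_\ell\ell=0$ among $d\le3\mu$ delays in $I_q$, with nonzero integer coefficients $|n_\ell|\le M$. In such a relation the last delay is determined by the others. The expected number of relations is therefore at most

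$$\sum_{1\le d\le3\mu}(2M)^d\mu^{d-1}\max_{\ell\in I_q}p_\ell\le N^{\gamma-1+o(1)}.$$

Suppose that there is no such relation. We follow the proof of Kronecker's theorem in [12]. Let

$$F_M(x)=\sum_{|a|<M}\Big(1-\frac{|a|}M\Big)e^{2\pi\mathrm iax}\ge0$$

be the Fejér kernel. Expanding the product shows that $\prod_{\ell\in\mathcal L\cap I_q}F_M(\theta\ell-\beta(\ell))$ is a probability density for $\theta\in[0,1]$. Under this density, each $\cos2\pi(\theta\ell-\beta(\ell))$ has mean $1-1/M$. Hence some $\theta$ satisfies

$$8\sum_\ell\|\theta\ell-\beta(\ell)\|^2\le\sum_\ell\big(1-\cos2\pi(\theta\ell-\beta(\ell))\big)\le\frac{3\mu}M\le3\varepsilon^6,$$

which gives the second requirement.

Thus $I_q$ fails to be free with probability at most $\mathsf K\exp(-(\log N)^{2/3}/\mathsf K)$. This is summable over the powers of two. Markov's inequality and the Borel–Cantelli lemma complete the proof, there being only countably many pairs $(\varepsilon,G)$. ∎

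*The construction.* Let $N$ be the largest power of two with $c(2N)\le A/2$. Let $\kappa_-$ and $\kappa_+$ be the minimum and maximum of $|c''|$ on $[\varepsilon N,2N]$. Their ratio does not depend on $N$. Fix an integer $S$ with $S^2\ge4\kappa_+/(\varepsilon\kappa_-)$, and put $G=S/\varepsilon$.

For each free $I_q\subseteq[\varepsilon N,2N]$ and each integer $m$ with $qG+S\le m<(q+1)G-S$, select a delay $\ell_m$ with $|\ell_m-2mw|\le\varepsilon w/4$. Define the block

$$\mathcal B_m=\{x\in\mathbb Z:\ |x-\ell_m/2|\le(1-\varepsilon)w/2\}.$$

It is invariant under $x\mapsto\ell_m-x$, and

$$|x-mw|\le\Big(\frac12-\frac{3\varepsilon}8\Big)w,\qquad x\in\mathcal B_m. \tag{22}$$

In particular, the blocks are disjoint. On $\mathcal B_m$, put

$$f(x)=\tfrac12c(\ell_m)+c'(\ell_m)(x-\ell_m/2),$$

so that $f(x)+f(\ell_m-x)=c(\ell_m)$.

Let $\theta_q$ be given by freeness, with $\beta=0$ on the selected delays and $\beta=2\varepsilon$ on the other delays in $I_q$. On the blocks of $I_q$, let $\Phi(x)$ be the fractional part of $\phi_q-\theta_qx$. Call $x$ *active* if $\Phi(x)\in[\varepsilon,1-3\varepsilon]$. By averaging, we can choose $\phi_q$ so that a fraction at least $1-4\varepsilon$ of the points in these blocks is active.

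Let $\kappa_q$ be the value of $|c''|$ at the left end of $I_q$, and put $\Omega_q=\kappa_qw^2/\varepsilon$. For each active $x\in\mathcal B_m$, use the triple

$$\big(-x,\ \ \ell_m-x,\ \ A/2+f(x)+\Omega_q\Phi(x)\big). \tag{23}$$

Repeat these triples with the time origin at $N,3N,5N,\dots$. By Lemma 6, each period of length $2N$ contains at least

$$\big(1-\tfrac\varepsilon2\big)(1-2\varepsilon)(1-\varepsilon)(1-4\varepsilon)(1-o(1))N\ge(1-8\varepsilon)N$$

triples. We claim that they form a schedule of margin

$$r=\tfrac12\varepsilon\kappa_-w^2\asymp A^{1-2\gamma/b}(\log A)^{4/3}. \tag{24}$$

*Verification of (6).* For $x\in\mathcal B_m$ and $y\in\mathcal B_{m'}$, Taylor's theorem gives

$$s(x,y)\triangleq c(x+y)-f(x)-f(y)=\frac{\kappa'}2(x-y)^2-\kappa''\Big(x-\frac{\ell_m}2\Big)^2-\kappa'''\Big(y-\frac{\ell_{m'}}2\Big)^2, \tag{25}$$

where $\kappa',\kappa'',\kappa'''\in[\kappa_-,\kappa_+]$. The second term on the right is $c(2x)/2-f(x)$, and the third is $c(2y)/2-f(y)$. If both blocks belong to $I_q$, then all three coefficients equal $(1+o(1))\kappa_q$.

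Since $\kappa_+w^2=o(A)$, we have $0\le f\le A/4+o(A)$. So the triples (23) have $u\le A$ and $t\ge A/4-o(A)\ge r$.

*Verification of (7).* Let $i\ne i'$ be triples of one period, arising from $x\in\mathcal B_m$ and $x'\in\mathcal B_{m'}$ in the intervals $I_q$ and $I_{q'}$. Put $y=\ell_{m'}-x'$. Then $k_{i'}-j_i=x+y$, and the left-hand side of (7) is

$$s(x,y)+\Omega_{q'}\Phi(x')-\Omega_q\Phi(x). \tag{26}$$

If $q\ne q'$, then $|x-y|\ge Sw$. By the choice of $S$, (26) is at least

$$\Big(\frac{\kappa_-S^2}2-\frac{\kappa_+}2-\frac{\kappa_+}\varepsilon\Big)w^2\ge\frac{\kappa_+w^2}2\ge r.$$

Now let $q=q'$ and $x+y\in\mathcal L$. Then $x+y\in I_q$, and $\Phi(x')-\Phi(x)\equiv\theta_q(x+y)-\theta_q\ell_{m'}$ modulo one. Because $x$ is active, no wrap-around occurs, and

$$|\Phi(x')-\Phi(x)-\beta(x+y)|\le2\varepsilon^3.$$

There are two cases.

- *The delay $x+y$ is not selected.* Then $\Omega_q(\Phi(x')-\Phi(x))\ge\kappa_qw^2$, while (25) gives $s(x,y)\ge-\kappa_qw^2/2$ for large $N$. So (26) is at least $\kappa_qw^2/2\ge r$.

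- *The delay $x+y$ is a selected delay $\ell_{m''}$.* By (22), $|2m''-m-m'|<1$, so $m+m'=2m''$. If $m=m'$, then $x+y=\ell_{m'}$ and $x=x'$, contrary to $i\ne i'$. Hence $|m-m'|\ge2$ and $|x-y|\ge w$. By (25), the expression (26) is at least
$$\Big(\frac{1-(1-\varepsilon)^2}2-2\varepsilon^2-o(1)\Big)\kappa_qw^2\ge r.$$

It remains to consider different periods. Inputs from later periods come after the output. For an input from an earlier period, the delay is at least $x+y+2N$. By concavity, this adds at least $c(4N)-c(2N)\asymp A$ to (26). Since (26) is always at least $-\mathsf K\kappa_+w^2=-o(A)$, condition (7) holds again.

We conclude that $\delta(A,r)\ge\frac12-4\varepsilon$ for the margin (24). This margin grows faster than $\log A$, so (8) applies and gives

$$C(\mathrm{SNR})\ge\Big(\frac12-4\varepsilon\Big)\Big[\Big(1-\frac{2\gamma}b\Big)\log A+\frac43\log\log A\Big]-\mathsf K.$$

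Letting $\varepsilon\to0$ proves the lower bound in (5) for $2\gamma\le b<1$, as well as the constant $2/3$ for $b=2\gamma$. In all remaining cases the right-hand side of (5) is zero. With (21), this proves Theorems 1 and 2. ∎

## V. Other Sets of Delays

Proposition 1 holds for every set of delays containing zero, and the upper bounds of Section III hold for every such set that satisfies the conclusion of Lemma 2. Some condition of this kind is needed, because the number of paths alone does not decide boundedness. Suppose, as in [4, Example 2], that every positive delay is odd. Then the triples $(j,j,A)$ with $j$ even form a schedule of margin $A$. By (8), the pre-loglog is at least $1/2$ for every $b$, including $b=1$.

For a set such as the perfect squares or cubes, Lemma 2 fails because of congruence restrictions, while the gaps between delays still grow. We leave open the analogue of Theorem 1 for such sets.
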